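# Learning Equilibria in Repeated Congestion Games: A Short Proof by Imitation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tennenholtz and Zohar proved that a repeated symmetric congestion game with unknown cost functions has an efficient Learning Equilibrium in pure strategies. The difficult part is to punish a player who deviates before the costs have been learned. In their proof the other players keep optimistic cost estimates, play a Nash equilibrium of an auxiliary game, and signal new observations to one another. We give a short, self-contained proof that needs none of these steps. The other players simply take turns copying the deviator, and the analysis is one telescoping sum. Because this punishment never looks at costs, the same proof applies when each player observes only his total cost. This confirms a conjecture of Tennenholtz and Zohar.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

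**General Terms:** Theory, Economics.

**Keywords:** Learning Equilibrium, Congestion Games, Imitation, Potential Functions.

## 1. INTRODUCTION

Drivers who share roads, and processes that share machines, seldom know in advance how the cost of a resource varies with its load. They find out by using it repeatedly. If the agents are selfish, a procedure for learning the costs is useful only when nobody profits from abandoning it. A *Learning Equilibrium* [4] is a profile of procedures that has this property whatever the true costs are.

Tennenholtz and Zohar [10] showed that symmetric congestion games have a Learning Equilibrium that is both pure and socially efficient. Cooperative play is easy to arrange: the players explore the game and then take turns in the roles of an optimal profile. The obstacle is that a player may deviate during exploration. The others must then punish him in a game they do not know, and they must do so deterministically, so he can predict their every move.

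The punishment in [10] makes the honest players keep learning. They replace unknown costs by optimistic estimates and play a pure Nash equilibrium of the resulting game with one player fewer. A lemma shows that in each round either the deviator is punished or somebody observes a new cost. The new value is then signalled to the others, and the equilibrium is recomputed.

We show that the punishers do not need to learn anything. After each round one player is selected to copy the deviator's last bundle, while the remaining honest players keep their bundles. Up to a change in a bounded potential, the deviator pays exactly what the selected player pays. If the players are selected in turn at successive occurrences of each profile, the deviator therefore pays the average cost of all players, which is at least his share of the optimum.

This argument has no estimates, auxiliary game, equilibrium computation or communication. It also proves more. When players see only their total cost, [10] obtains an equilibrium in mixed strategies by a separate argument and conjectures that a pure one exists. Our strategies provide it without modification.

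### 1.1 Structure of the Paper

Section 2 discusses earlier work and Section 3 gives the model. Section 4 contains the entire proof of the main theorem. Section 5 deduces the conjecture on non-detailed monitoring. Section 6, which is not needed for either result, gives a variant that requires only polynomially many rounds.

## 2. RELATED WORK

Congestion games, and the potential function we use, are due to Rosenthal [9]. Learning Equilibrium was introduced by Brafman and Tennenholtz [4]. Ashlagi, Monderer and Tennenholtz [2] established its existence in monotone resource selection games. The result reproved here is Theorem 4.1 of Tennenholtz and Zohar [10], and theirs is the only earlier proof we know of. We keep their outline of exploring, rotating and punishing, and replace the punishment. We do not treat their further theorem on players who see only some of the others' actions.

The closest precedent for our punishment is the work of Duersch, Oechssler and Schipper [5]. They show by a telescoping sum that tit-for-tat can be beaten by only a bounded amount in symmetric two-player exact potential games. Our lemma carries that idea over to a team of $n-1$ imitators facing one opponent. Ueda [11] studies the opposite multi-player situation, in which one imitator faces many opponents. Feldman, Kalai and Tennenholtz [6] show that in any symmetric two-player game a player can nearly match his opponent's expected payoff by imitation, without observing payoffs.

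To replace a random choice by a separate cyclic counter at each state is the rotor-router method; see Holroyd and Propp [7]. The selection rule of Section 6 is an instance of Blackwell's approachability argument [3], which Ablin and Cohen [1] have connected with the strategy of [6]. These works supply ideas, but no result from them is assumed below. For general background on potentials, see [8].

## 3. PRELIMINARIES

**DEFINITION 3.1.** *A symmetric congestion game $G=(\mathcal N,\mathcal R,\Sigma,\{c_r\}_{r\in\mathcal R})$ has players $\mathcal N=\{1,\dots,n\}$, a finite set of resources $\mathcal R$, a nonempty set of bundles $\Sigma\subseteq 2^{\mathcal R}$, and cost functions $c_r:\{1,\dots,n\}\to\mathbb R$. For a list $x$ of bundles, let $k_r(x)$ be the number of its entries that contain $r$. In the profile $\sigma\in\Sigma^n$, player $i$ pays*

$$Cost_i(\sigma)=\sum_{r\in\sigma_i}c_r(k_r(\sigma)).$$

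Costs need not be positive or monotone. We write $\sigma_{-i}$ for $\sigma$ with its $i$-th entry deleted, and put

$$OPT=\min_{\sigma}\sum_{i=1}^n Cost_i(\sigma),\qquad v=\frac{OPT}{n}.$$

### 3.1 Repeated Games and Learning Equilibria

The game is played for $t$ rounds. The players know $n$ and $\Sigma$, but they do not know the cost functions, which form the *state*. Under *perfect monitoring*, a player observes after each round the whole profile and the cost of each resource he used. A pure strategy maps his past observations to a bundle. For a profile $s$ of strategies, $Cost_i(s)$ is player $i$'s average cost per round, in expectation if someone randomizes.

**DEFINITION 3.2.** *A strategy profile $s$ is an $\epsilon$-Learning Equilibrium if, in every possible state, every player $i$ and every strategy $s_i'$ satisfy*

$$Cost_i(s)<Cost_i(s_i',s_{-i})+\epsilon .$$

We measure the scale of the costs by a number $M$ such that, in every possible state,

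$$\sum_{r\in\mathcal R}\sum_{k=1}^n|c_r(k)|\le M.$$

Then $|Cost_i(\sigma)|\le M$ and $|v|\le M$, so **a player's cost in any one round is within $2M$ of $v$**.

Our strategies do not use $M$. It only determines how long the game must last, so with an unbounded set of states the results hold state by state, for one and the same strategy profile. A dependence of the length on the scale is implicit in [10] as well, and it cannot be avoided. For example, a single player who chooses between two resources may find that his first choice costs $K$ while the other is free. A deviation then saves him at least $K/t$.

## 4. A LEARNING EQUILIBRIUM IN SYMMETRIC CONGESTION GAMES

**THEOREM 4.1** (Tennenholtz and Zohar [10]). *For every symmetric congestion game $G$ and every $\epsilon>0$ there is a $T\in\mathbb N$ with the following property. For all $t>T$, the $t$-round game with perfect monitoring has an $\epsilon$-Learning Equilibrium in pure strategies in which every player's cost is at most $OPT/n+\epsilon$.*

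We first describe the strategies. They depend only on $n$ and $\Sigma$, and have three phases.

1. **Exploration.** The players play each of the $|\Sigma|^n$ profiles once, in a fixed order. Every player $i$ now knows his own cost in every profile. He therefore knows everybody's cost, because $Cost_j(\sigma)$ equals his own cost in the profile obtained from $\sigma$ by exchanging entries $i$ and $j$.

2. **Rotation.** Every player finds the first profile in the fixed order whose total cost is $OPT$. The players then cycle through its $n$ cyclic shifts. In each full cycle, every player pays $OPT=nv$.

3. **Imitation.** If a player $d$ departs from this schedule, the others, whom we call *honest*, all see it and use the following rule until the game ends. Let $\sigma^1$ be the profile in which the departure occurred, and let $\sigma^2,\sigma^3,\dots$ be the profiles that follow.

   > If $\sigma^\tau$ occurs $m$ times among $\sigma^1,\dots,\sigma^\tau$, *select* the player $i_\tau\in\mathcal N$ with $i_\tau\equiv m \pmod n$. In the next round the selected player, if honest, plays $\sigma_d^\tau$. All other honest players repeat their last bundles.

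Note that $d$ takes his turn at being selected, and then no honest player moves. Behavior at histories that cannot result from a single player's deviation is fixed arbitrarily.

Put $B=2nM|\Sigma|^n$.

**LEMMA 4.2.** *Whatever $d$ plays, his total cost in the first $\ell$ rounds of the imitation phase is at least $\ell v-B$.*

The idea is that copying makes the deviator pay what the selected player pays, while taking turns makes the selected player an average one.

PROOF OF LEMMA 4.2. For a list $x$ of at most $n$ bundles, define Rosenthal's potential

$$\Phi(x)=\sum_{r\in\mathcal R}\ \sum_{k=1}^{k_r(x)}c_r(k).$$

It does not depend on the order of $x$, and $|\Phi(x)|\le M$. Deleting entry $i$ from a profile $\sigma$ removes exactly the terms $c_r(k_r(\sigma))$ with $r\in\sigma_i$. Hence

$$Cost_i(\sigma)=\Phi(\sigma)-\Phi(\sigma_{-i}).\tag{1}$$

The list $\sigma^{\tau+1}_{-d}$ prescribed for the honest players is a reordering of $\sigma^\tau_{-i_\tau}$. Indeed, if $i_\tau=d$ nothing changes, and otherwise the bundle of $i_\tau$ is replaced by that of $d$. (The rule defines this list even if the game ends after round $\tau$.) By (1),

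$$Cost_d(\sigma^\tau)-Cost_{i_\tau}(\sigma^\tau)=\Phi(\sigma^{\tau+1}_{-d})-\Phi(\sigma^\tau_{-d}).$$

The right side telescopes, so

$$\sum_{\tau=1}^{\ell}Cost_d(\sigma^\tau)\ \ge\ \sum_{\tau=1}^{\ell}Cost_{i_\tau}(\sigma^\tau)-2M.\tag{2}$$

Now split the occurrences of each profile, in order, into groups of $n$, with at most $n-1$ left over. Within a group every player is selected once. The group therefore contributes the total cost of that profile, which is at least $nv$, to the sum on the right of (2). There are at most $(n-1)|\Sigma|^n$ leftover rounds, and each contributes at least $v-2M$. Thus the right side of (2) is at least

$$\ell v-2M(n-1)|\Sigma|^n-2M\ \ge\ \ell v-B.\qquad\square$$

PROOF OF THEOREM 4.1. Fix any state. Suppose that nobody departs from the schedule in the first $\ell$ rounds. At most $|\Sigma|^n+n-1\le n|\Sigma|^n$ of these rounds lie outside full rotation cycles, so each player's total cost in the $\ell$ rounds is within $B$ of $\ell v$. In particular, if everybody follows the strategies, each player's average cost is at most $v+B/t$.

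Now let one player $d$ use any strategy, and let $\ell$ be the number of rounds before his first departure, with $\ell=t$ if there is none. He pays at least $\ell v-B$ in those rounds and, by Lemma 4.2, at least $(t-\ell)v-B$ in the rest. His average cost is therefore at least $v-2B/t$. This holds for every sequence of his actions, and hence also if he randomizes or knows the state.

A deviation thus gains at most $3B/t$, and any integer $T\ge 3B/\epsilon$ proves the theorem. $\square$

## 5. NON-DETAILED MONITORING

**DEFINITION 5.1.** *Under non-detailed monitoring, player $i$ observes after each round only the profile $\sigma$ and the number $Cost_i(\sigma)$.*

The following statement is proved for mixed strategies in Section 6 of [10], where the existence of a pure equilibrium is conjectured.

**THEOREM 5.1.** *Theorem 4.1 holds, in pure strategies and with the same $T$, under non-detailed monitoring.*

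PROOF. In the strategies of Section 4, a player uses only the observed profiles and his own total costs in the exploration rounds. The strategies are therefore available under non-detailed monitoring, and their analysis is unchanged. $\square$

## 6. A POLYNOMIAL NUMBER OF ROUNDS

The factor $|\Sigma|^n$ in $T$ comes from exploring every profile and keeping a counter for each. A little linear algebra removes it. The bound below concerns the number of rounds, not computation time.

**THEOREM 6.1.** *In Theorems 4.1 and 5.1 one may take any integer*

$$T\ \ge\ \max\left\{\frac{8M(n^2|\mathcal R|+n)}{\epsilon},\ \frac{4M^2|\mathcal R|}{\epsilon^2}\right\}.$$

PROOF. View the state as a vector $c$ indexed by the $n|\mathcal R|$ pairs $(r,k)$. Its Euclidean norm is at most $M$. Let $u_i(\sigma)$ be the indicator vector of $\{(r,k_r(\sigma)):r\in\sigma_i\}$, so that $Cost_i(\sigma)=\langle c,u_i(\sigma)\rangle$. We make two changes to the strategies.

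*Exploration.* By symmetry, the set $U=\{u_i(\sigma):\sigma\in\Sigma^n\}$ is the same for all $i$. Fix a subset of $U$ that is a basis of its span. For every player $i$ and every basis vector $u$, play one profile with $u_i(\sigma)=u$. After at most $n^2|\mathcal R|$ rounds, every player knows every $Cost_j(\sigma)$ by linearity, and rotation can begin. As before, a player's total cost in $\ell$ initial rounds without a departure is within $A=2M(n^2|\mathcal R|+n-1)$ of $\ell v$.

*Selection.* Let

$$w_i(\sigma)=u_i(\sigma)-\frac1n\sum_{j=1}^n u_j(\sigma).$$

This vector has at most one nonzero entry per resource, and its entries lie in $[-1,1]$. Hence $\|w_i(\sigma)\|^2\le|\mathcal R|$. In the imitation phase, start with $W_0=0$, select as $i_\tau$ the least $i$ with $\langle W_{\tau-1},w_i(\sigma^\tau)\rangle\le0$, and set $W_\tau=W_{\tau-1}+w_{i_\tau}(\sigma^\tau)$. Such an $i$ exists because $\sum_i w_i(\sigma^\tau)=0$, and it is determined by the observed profiles.

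By this choice $\|W_\tau\|^2\le\|W_{\tau-1}\|^2+|\mathcal R|$, so $\|W_\ell\|\le\sqrt{\ell|\mathcal R|}$. The Cauchy–Schwarz inequality gives

$$\sum_{\tau=1}^{\ell}Cost_{i_\tau}(\sigma^\tau)=\sum_{\tau=1}^{\ell}\frac1n\sum_{j=1}^n Cost_j(\sigma^\tau)+\langle c,W_\ell\rangle\ \ge\ \ell v-M\sqrt{\ell|\mathcal R|}.$$

Inequality (2) holds for any selection rule. A deviator therefore pays at least $tv-A-2M-M\sqrt{t|\mathcal R|}$ over the whole game, whereas he pays at most $tv+A$ by following the strategy. Both his average gain from deviating and the excess of his equilibrium cost over $v$ are at most

$$\frac{4M(n^2|\mathcal R|+n)}{t}+M\sqrt{\frac{|\mathcal R|}{t}},$$

which is less than $\epsilon$ for $t>T$. $\square$
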